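# The Loss Barrier of Re-basin Is the Entropy Production of Training in Wide Smooth Mean-Field Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two independently trained networks can often be joined by a low-loss segment once the neurons of one are permuted to match the other ("re-basin"). It has been conjectured that the remaining barrier is lower when the neuron distribution has lower entropy. We determine this barrier to leading order for fully connected networks of any fixed depth, with smooth activations and mean-field scaling. The networks are trained for a fixed time by gradient flow or small-step SGD, from a bounded random initialization of neuron dimension $D\ge5$. As the width $n$ grows, the barrier $B$ after optimal weight matching satisfies
$$n^{2/D}B\to\frac{\beta_D}{16}\max\Big\{\frac{d\mathcal N}{dt},0\Big\}$$
in probability. Here $\mathcal N$ is a Rényi entropy power of the neuron distribution, and $\beta_D$ is the constant of random Euclidean matching. When $d\mathcal N/dt<0$, with probability tending to one the barrier is exactly zero and the merged network has lower loss than both parents. Connectivity is thus decided by the direction in which training moves the entropy. We also find the limit of $n^{4/D}B$ when gradient flow converges to nondegenerate interpolating minima of the square loss. Finally, one warm-started sweep of Git Re-basin attains the optimal matching asymptotically.

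## 1 Introduction

Linear mode connectivity (LMC) is the absence of a loss barrier on the segment between two networks. Entezari et al. (2021) conjectured that it holds between SGD solutions once permutation symmetry is removed. Ainsworth et al. (2022) found that matching weights often achieves it, though not early in training.

Anonymous (n.d.) proposed that the entropy of the neuron distribution explains these observations. For networks with i.i.d. neurons, that work gives an upper bound on the barrier that grows exponentially with the entropy. An upper bound cannot show that entropy controls the barrier, so three questions remain:

1. Is the barrier between trained networks determined by an entropy, and by which one?
2. Why can a barrier be present early in training and disappear later?
3. What is a neuron distribution in a deep network, where a neuron's weights are indexed by other neurons that are permuted too?

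In the mean-field regime, one law answers all three.

**Main result (informal).** *For wide smooth mean-field networks, the barrier after weight matching is, to leading order, a universal multiple of the rate at which training increases the entropy power of the neurons. If that rate is negative, there is no barrier.*

The intuition starts from an elementary identity. Under gradient flow, the squared distance between two networks changes at $-2$ times the average curvature of the loss on the segment between them. We show that after matching this squared distance is, up to an additive constant, proportional to an entropy power. We also show that the curvature is nearly constant along the segment.

Under Assumption 2.2, our contributions are as follows.

1. We compute the optimum of the multilayer weight-matching problem to leading order (Theorem 3.1). This identifies the relevant entropy.
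2. We obtain the sign and constant of the barrier at a fixed training time (Theorem 3.2 and Corollary 3.3), and its constant at nondegenerate interpolating minima (Theorem 3.4).
3. We exhibit a model in which LMC emerges exactly when the entropy peaks (Section 4). In particular, lower entropy does not always give a lower barrier.
4. We show that the matching in these theorems can be computed in polynomial time from the initial and trained weights (Section 5).

## 2 Background

### 2.1 Definitions

Write $\operatorname{av}_i=\frac1n\sum_{i=1}^n$. A network $\theta$ has $L\ge1$ hidden layers of width $n$. Neuron $i$ of layer $l$ has private parameters $v^l_i\in\mathbb R^{p_l}$ and, if $l\ge2$, incoming weights $W^l_{ij}$. The forward pass is
$$z^1_i=0,\qquad z^l_i=\operatorname{av}_jW^l_{ij}h^{l-1}_j,\qquad h^l_i=\varphi_l(v^l_i,z^l_i,x),\qquad f_\theta(x)=\operatorname{av}_ih^L_i. \tag{1}$$
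Each $\varphi_l$ is $C^\infty$, and is scalar-valued for $l<L$.

The *standard MLP* has $\varphi_1=\sigma(v\cdot x)$, middle layers $\varphi_l=\sigma(z+v)$, and $\varphi_L=a\,\sigma(z+b)$ with $v=(a,b)$. For $L=1$ it has $\varphi_1=a\,\sigma(w\cdot x)$ with $v=(a,w)$.

Inner products and gradients refer to the mean-field norm
$$\|\theta\|^2=\sum_l\operatorname{av}_i|v^l_i|^2+\sum_{l\ge2}\operatorname{av}_{ij}(W^l_{ij})^2 .$$
An *observable* is a function $R(\theta)=\int\ell(f_\theta(x),x,y)\,dP(x,y)$, with $\ell$ smooth and $P$ a compactly supported probability measure. The training loss $\mathcal L$ is an observable. Test losses and individual outputs are further examples.

**Definition 2.1 (Loss barrier; Entezari et al., 2021).**
$$B(\theta,\theta')=\sup_{\alpha\in[0,1]}\big\{\mathcal L((1-\alpha)\theta+\alpha\theta')-(1-\alpha)\mathcal L(\theta)-\alpha\mathcal L(\theta')\big\}\ge0 .$$

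We describe infinite width in the manner of Nguyen & Pham (2023). For each layer, fix a closed cube $Q_l\subset\mathbb R^{D_l}$ and a probability density $\rho_l$ on it. A *profile* $\vartheta$ consists of $C^2$ functions $v^l:Q_l\to\mathbb R^{p_l}$ and $w^l:Q_l\times Q_{l-1}\to\mathbb R$. Replacing averages over neurons by integrals against $\rho_l$ defines $R(\vartheta)$, inner products of profiles, and the profile $\nabla R(\vartheta)$.

**Assumption 2.2.** The depth and the $D_l$ are fixed, and $D=\max_lD_l\ge5$.

- *Initialization.* Draw independent codes $u^l_i\sim\rho_l$, and set
$$v^l_i=v^l_0(u^l_i),\qquad W^l_{ij}=w^l_0(u^l_i,u^{l-1}_j)+Z^l_{ij}.$$
Here $\vartheta_0=(v_0,w_0)$ is a profile with $|v^l_0(u)-v^l_0(u')|\ge c|u-u'|$ for some $c>0$. The $Z^l_{ij}$ are centered, uniformly bounded, and independent of each other and of the codes.
- *Training.* Either $\theta_t$ follows the gradient flow of $\mathcal L$, or it is iterate $\lfloor t/\eta\rfloor$ of SGD with i.i.d. samples from $P$ and step $\eta\le1/n$.

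Ordinary i.i.d. initialization from compactly supported densities is the case where $v^l_0$ is the identity and $w^l_0$ is constant.

The map $\vartheta\mapsto\nabla\mathcal L(\vartheta)$ is locally Lipschitz on $C^2$. Hence $\dot\vartheta_t=-\nabla\mathcal L(\vartheta_t)$ has a unique solution on a maximal interval $[0,T_*)$. For the standard MLP with smooth Lipschitz $\sigma$ and a loss bounded below, $T_*=\infty$ (Appendix B).

**Definition 2.3 (Neuron distribution entropy).** Represent a neuron by its private, incoming and outgoing weights:
$$\Phi^l(u)=\big(v^l(u),\,w^l(u,\cdot),\,w^{l+1}(\cdot,u)\big)\in\mathbb R^{p_l}\times L^2(\rho_{l-1})\times L^2(\rho_{l+1}),$$
omitting components that do not exist. The profile is *regular* if $|\Phi^l(u)-\Phi^l(u')|\ge c|u-u'|$ for some $c>0$ and all $l,u,u'$.

For a regular profile, the *neuron distribution* of layer $l$ is the image of $\rho_l$ under $\Phi^l$. It lives on a $D_l$-dimensional manifold with metric $g_l=(\partial\Phi^l)^*\partial\Phi^l$. Let $H_l$ be its Rényi entropy of order $1-2/D$ with respect to the volume of that manifold. If $D_l=D$, put
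$$\mathcal N_l=e^{2H_l/D}=\int_{Q_l}\rho_l^{1-2/D}(\det g_l)^{1/D}\,du, \tag{2}$$
and otherwise put $\mathcal N_l=0$. The *entropy power* is $\mathcal N(\vartheta)=\sum_l\mathcal N_l$.

We write $d\mathcal N_\vartheta[\psi]$ for the derivative of $\mathcal N$ in the direction of a profile $\psi$. By Lemma B.3, $\vartheta_t$ is regular for all $t<T_*$. The *entropy production* is
$$\dot{\mathcal N}(t)=\tfrac{d}{dt}\mathcal N(\vartheta_t)=-d\mathcal N_{\vartheta_t}[\nabla\mathcal L(\vartheta_t)].$$

### 2.2 Preliminary of Git Re-basin

A tuple of permutations $\pi=(\pi_1,\dots,\pi_L)$ replaces $v^l_i$ by $v^l_{\pi_l(i)}$ and $W^l_{ij}$ by $W^l_{\pi_l(i)\pi_{l-1}(j)}$. This leaves the network function unchanged. Let $\theta_t$ and $\tilde\theta_t$ be independent runs. Weight matching minimizes
$$\operatorname{dist}(\pi)=\|\pi\tilde\theta_t-\theta_t\|^2 .$$
This is the objective of Ainsworth et al. (2022), written in the mean-field norm. For deep networks it is NP-hard in the worst case.

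We call a random $\pi$ *asymptotically optimal* if $\operatorname{dist}(\pi)\le\min\operatorname{dist}+o_P(n^{-2/D})$. Every exact minimizer qualifies. We write $\beta=\beta_D>0$ for the constant of quadratic random bipartite matching in dimension $D$ (Theorem A.1).

## 3 Theoretical Results

The first theorem relates weight matching to entropy.

**Theorem 3.1 (Optimal weight matching).** *Under Assumption 2.2, for each fixed $t<T_*$,*
$$\min_\pi\operatorname{dist}(\pi)=\|Z\|^2+\|\tilde Z\|^2+\beta\,\mathcal N(\vartheta_t)\,n^{-2/D}+o_P(n^{-2/D}).$$

The main difficulty is that adjacent layers are coupled. We split the displacement of matched neurons into a local mean, the drift, and a fluctuation. Only the drifts of different layers interact, and their total cost is a sum of squares. The fluctuations cost at least $\beta\mathcal Nn^{-2/D}$ whatever the drift is. The proof is in Appendix D.1.

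**Theorem 3.2 (Entropy law of re-basin).** *Under Assumption 2.2, fix $t<T_*$ and an observable $R$. Let $\pi$ be asymptotically optimal, and put $\theta(\alpha)=(1-\alpha)\theta_t+\alpha\pi\tilde\theta_t$. Then, in probability,*
$$\sup_{\alpha\in[0,1]}\Big|\,n^{2/D}\frac{d^2}{d\alpha^2}R(\theta(\alpha))-\frac\beta2\,d\mathcal N_{\vartheta_t}[\nabla R(\vartheta_t)]\Big|\to0 .$$
*Consequently, uniformly in $\alpha$,*
$$R(\theta(\alpha))-(1-\alpha)R(\theta_t)-\alpha R(\tilde\theta_t)=-\frac{\beta\,\alpha(1-\alpha)}{4\,n^{2/D}}\Big(d\mathcal N_{\vartheta_t}[\nabla R(\vartheta_t)]+o_P(1)\Big). \tag{3}$$

The proof is in Appendix D.2. Formula (3) says that merging acts on every observable like one small step of gradient descent on $\mathcal N$. Taking $R=\mathcal L$ gives our principal conclusion.

**Corollary 3.3 (The barrier is the entropy production).** *In the setting of Theorem 3.2,*
$$n^{2/D}B(\theta_t,\pi\tilde\theta_t)\to\frac{\beta}{16}\max\{\dot{\mathcal N}(t),0\}\quad\text{in probability.}$$
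*If $\dot{\mathcal N}(t)<0$, then with probability tending to one the loss is strictly convex along the segment, $B=0$, and the midpoint has strictly lower loss than both endpoints.*

When a single layer has $D_l=D$, put $\tilde H=H_l/D$, the entropy per coordinate. Then $\dot{\mathcal N}=2e^{2\tilde H}\,d\tilde H/dt$. The exponential factor is the dependence predicted by Anonymous (n.d.). The factor $d\tilde H/dt$ is absent from that prediction, and it decides whether there is a barrier.

Entropy production vanishes at a minimum of the loss. Formula (3), applied to the outputs, then gives the next order.

**Theorem 3.4 (Barrier between global minima).** *Under Assumption 2.2, train by gradient flow on $\mathcal L=\frac1{2m}\sum_{k=1}^m(F_k-y_k)^2$, where $F_k(\theta)=f_\theta(x_k)\in\mathbb R$. Suppose that $T_*=\infty$ and that $\vartheta_t$ converges uniformly to a limit $\vartheta_\infty$. Suppose also that $\vartheta_\infty$ has zero loss and a positive definite tangent kernel $(\langle\nabla F_j,\nabla F_k\rangle)_{jk}$.*

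*Then $\vartheta_\infty$ is a regular profile. With probability tending to one, both runs converge to global minima $\theta_\infty,\tilde\theta_\infty$. Theorems 3.1 and 3.2 hold at $t=\infty$, and for asymptotically optimal $\pi$,*
$$n^{4/D}B(\theta_\infty,\pi\tilde\theta_\infty)\to\frac{\beta^2}{512\,m}\sum_{k=1}^m\big(d\mathcal N_{\vartheta_\infty}[\nabla F_k(\vartheta_\infty)]\big)^2\quad\text{in probability.}$$

The proof is in Appendix D.3.

## 4 Analysis in Three Scenarios

### 4.1 Entropy production at initialization

Take a standard MLP with $L\ge2$, softplus activation, scalar output, square loss, and nonzero inputs in $\mathbb R^d$, $d\ge5$. Initialize i.i.d., with positive output weights and hidden weights of positive mean. Only the first layer has $D_l=D=d$, and $g_1=I$ at time zero. Differentiating (2) gives
$$\dot{\mathcal N}(0)=-\frac2d\int\rho_1(u)^{1-2/d}\,\mathbb E_P\big[q^1\,\sigma''(u\cdot x)\,|x|^2\big]\,du .$$
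Here $q^1$ is the backpropagated signal in (4) below. It does not depend on $u$, and it has the sign of $f_{\vartheta_0}(x)-y$.

So there is a barrier of order $n^{-2/d}$ if $f_{\vartheta_0}$ underestimates every label. If it overestimates every label, there is none, with probability tending to one. The neuron distribution is the same in both cases.

### 4.2 The emergence of connectivity during training

Take $L=1$ and $\varphi_1=(v\cdot x)^2$ with $v\in\mathbb R^d$, $d\ge5$. Let $x$ be uniform on the sphere of radius $(d(d+2)/4)^{1/4}$. Let $y=x^\top\Pi x$, where $\Pi$ is an orthogonal projection of rank $k<d$, and let $\mathcal L=\frac12\mathbb E(f-y)^2$. Initialize from a compactly supported density with second-moment matrix $\lambda_0I$, where $\lambda_0<k/d$.

**Proposition 4.1.** *In this model there is $t_c\in(0,\infty)$ such that $\dot{\mathcal N}(t)>0$ for $t<t_c$ and $\dot{\mathcal N}(t)<0$ for $t>t_c$.*

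The proof is in Appendix D.4. At each fixed $t<t_c$, weight matching leaves a barrier of order $n^{-2/d}$. At each fixed $t>t_c$, it leaves none, with probability tending to one.

Just after $t_c$ the entropy is higher than at initialization, yet the barrier has gone. The neurons move by a linear map, so the same comparison holds for Shannon entropy whenever it is finite.

### 4.3 The barrier after convergence

Train the network of Section 4.2 on the $d$ coordinate vectors, each with label $1$. Then $\dot v_k=-\frac2d(F_k-1)v_k$, so each $F_k$ follows a logistic equation and tends to $1$. The limiting tangent kernel is $4I$, and $d\mathcal N[\nabla F_k]=4\mathcal N/d$. Theorem 3.4 gives
$$n^{4/d}B\to\frac{\beta^2\,\mathcal N(\vartheta_\infty)^2}{32\,d^2}>0 .$$
In this example the final barrier does increase exponentially with the entropy.

## 5 Application: Computing the Matching

Git Re-basin updates one $\pi_l$ at a time by minimizing $\operatorname{dist}$ with the other layers fixed. Each update is a linear assignment problem. We add a warm start:

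1. For each $l$, choose $\pi_l$ to minimize $\sum_i|\tilde v^l_{\pi_l(i)}-v^l_i|^2$ for the *initial* weights.
2. Update each layer once, in any order, using the *trained* weights.

**Theorem 5.1 (One sweep suffices).** *In the setting of Theorem 3.1 or Theorem 3.4, the output of this procedure is asymptotically optimal.*

The results of Section 3 therefore apply to a matching obtained from $2L$ linear assignment problems. The proof is in Appendix D.5.

## 6 Related Work

**Linear mode connectivity.** The entropy conjecture, and the idea of approaching it through random matching, are due to Anonymous (n.d.). The closest rigorous result is that of Ferbach et al. (2024). They prove that the barrier tends to zero for trained two-layer mean-field networks, and give width bounds for deep networks with independent neurons. Zhan et al. (2025) give an $O(n^{-1/2})$ bound for randomly sampled minima of a two-layer teacher-student model. Ito et al. (2024) and Singh et al. (2024) study second-order expansions of the barrier. We know of no earlier result that gives the sign and leading constant of the barrier between independently trained wide networks.

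**Mean-field limits.** Our profiles are a smooth version of the neuronal embeddings of Nguyen & Pham (2023), which extend the two-layer theory of Mei et al. (2018). Lemma B.3(a) is a standard kind of estimate in that literature. We prove the version we need.

**Random bipartite matching.** Barthe & Bordenave (2013) bounded the matching cost of a nonuniform density from above and below, using a boundary relaxation for the lower bound. Xu (2026) proved that their two constants agree for quadratic cost and $D\ge5$. We use that theorem as an input. It covers Theorem 3.1 for one untrained layer in Euclidean space. Lemma C.1 adapts the boundary method to allow drift and truncation. The differentiation step in Appendix D.2 is a variant of the convexity argument known as Griffiths' lemma.

## 7 Discussion and Future Work

For wide smooth mean-field networks, entropy governs re-basin through its rate of change. Weight matching leaves a barrier while training spreads the neurons out, and it improves on both parents while training concentrates them.

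The scope of this conclusion has limits. Depth and $D$ are fixed as $n\to\infty$, and $n^{-2/D}$ is small only when the width is exponential in $D$. We analyze weight matching, which need not minimize the barrier over all permutations. When $\dot{\mathcal N}(t)=0$, Corollary 3.3 gives only $B=o_P(n^{-2/D})$. The proofs do not cover ReLU, hidden layers with $1/\sqrt n$ scaling, or magnitude pruning. A version in which $D$ is replaced by an effective dimension of the trained neurons would be the natural next step.

## References

- Ainsworth, S., Hayase, J., Srinivasa, S. (2022). Git re-basin: Merging models modulo permutation symmetries. arXiv:2209.04836.
- Anonymous (n.d.). Unveiling linear mode connectivity of re-basin from neuron distribution perspective. Manuscript under double-blind review.
- Barthe, F., Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*. arXiv:1103.2734.
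- Entezari, R., Sedghi, H., Saukh, O., Neyshabur, B. (2021). The role of permutation invariance in linear mode connectivity of neural networks. arXiv:2110.06296.
- Ferbach, D., Goujaud, B., Gidel, G., Dieuleveut, A. (2024). Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*. arXiv:2310.19103.
- Fournier, N., Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields* 162.
- Ito, A., Yamada, M., Kumagai, A. (2024). Analysis of linear mode connectivity via permutation-based weight matching. arXiv:2402.04051.
- Mei, S., Montanari, A., Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- Nguyen, P.-M., Pham, H. T. (2023). A rigorous framework for the mean field limit of multilayer neural networks. *Mathematical Statistics and Learning* 6.
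- Singh, S. P., et al. (2024). Landscaping linear mode connectivity. arXiv:2406.16300.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
- Zhan, K., Li, P., Wu, L. (2025). Analyzing the role of permutation invariance in linear mode connectivity. arXiv:2503.06001.

# Appendix

- Appendix A: results quoted from the literature.
- Appendix B: reduction from trained networks to profiles.
- Appendix C: the multilayer matching problem.
- Appendix D: proofs of the statements in the main text.

Throughout, $\delta=n^{-1/D}$ and $\varepsilon=\sqrt{\log n/n}$. Since $D\ge5$, we have $\varepsilon=o(\delta^2)$. "W.h.p." means with probability tending to one. Constants $C,c>0$ never depend on $n$ or $\pi$. We write $|a|_G^2=a^\top Ga$.

## A Quoted Results

For finite subsets $\mathcal X,\mathcal Y$ of a cube $Q$, let $M^\partial_Q(\mathcal X,\mathcal Y)$ be the least cost of a partial matching between them. A matched pair costs its squared distance. An unmatched point costs its squared distance to $\partial Q$.

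**Theorem A.1** (Barthe & Bordenave, 2013, Theorem 2 and Lemma 27; Xu, 2026, Section 1.5 and Appendix A.2). *For $D\ge5$ there is $\beta\in(0,\infty)$ with both of the following properties.*

*(i) For two independent i.i.d. samples from a compactly supported density $\rho$ on $\mathbb R^D$, almost surely*
$$n^{2/D}\min_\pi\operatorname{av}_i|X_i-Y_{\pi(i)}|^2\to\beta\int\rho^{1-2/D}.$$

*(ii) Let $\mathfrak m(\nu)$ be the expectation of $M^\partial_{[0,1]^D}$ for two independent Poisson processes of intensity $\nu$. Then $\nu^{2/D-1}\mathfrak m(\nu)\to\beta$ as $\nu\to\infty$.*

We use two more facts.

- For a compactly supported law in dimension $D'<D$, the expected minimum in (i) is $O(n^{-2/D'}+n^{-1/2}\log n)=o(\delta^2)$ (Fournier & Guillin, 2015, Theorem 1).
- An $n\times n$ matrix with independent, centered, uniformly bounded entries has spectral norm $O(\sqrt n)$ w.h.p. (Vershynin, 2018, Theorem 4.4.5).

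## B From Trained Networks to Profiles

Backpropagation for an observable $R$ reads
$$\begin{gathered}q^L_i=\partial_f\ell,\qquad\gamma^l_i=q^l_i\cdot\partial_z\varphi_l,\qquad q^{l-1}_j=\operatorname{av}_iW^l_{ij}\gamma^l_i,\\(\nabla R)_{v^l_i}=\int q^l_i\cdot\partial_v\varphi_l\,dP,\qquad(\nabla R)_{W^l_{ij}}=\int\gamma^l_ih^{l-1}_j\,dP .\end{gathered}\tag{4}$$
The same formulas, with integrals in place of averages, hold for profiles. Note that $\nabla R(\pi\theta)=\pi\nabla R(\theta)$.

**Lemma B.1.** *The following hold for networks and profiles whose entries are bounded by a fixed constant.*

*(a) $R$ and $\nabla R$ are bounded, and Lipschitz both for $\|\cdot\|_\infty$ and for $\|\cdot\|$. The same holds for single-sample gradients, uniformly on $\operatorname{supp}P$.*

*(b) If $\Psi^l$ is the map of Definition 2.3 for the profile $\nabla R(\vartheta)$, then $|\Psi^l(u)-\Psi^l(u')|\le C|\Phi^l(u)-\Phi^l(u')|$.*

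*(c) $\|\nabla R(\vartheta)\|_{C^1}\le C(1+\|\vartheta\|_{C^1})$ and $\|\nabla R(\vartheta)\|_{C^2}\le C(1+\|\vartheta\|_{C^1}^2+\|\vartheta\|_{C^2})$.*

*Proof.* All quantities in (1) and (4) are bounded. Each step is a coordinatewise smooth map, an average, a normalized matrix-vector product, or an outer product. The last three have norm at most one, both for supremum norms and for root-mean-square norms. This gives (a).

The values $z^l(u)$ and $q^l(u)$ are either constant in $u$, or inner products of $w^l(u,\cdot)$ and $w^{l+1}(\cdot,u)$ with bounded functions independent of $u$. Parts (b) and (c) follow by the chain rule. ∎

**Global existence for the standard MLP.** Let $\sigma$ be Lipschitz and $\mathcal L$ bounded below. Energy dissipation gives $\|\vartheta_t-\vartheta_0\|^2\le Ct$. On bounded time intervals this bounds $f$ and the $L^2$ norms of the activations and backpropagated signals. By (4),
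$$|\partial_t\Phi^l(u)|\le C(1+|\Phi^l(u)|),\qquad|\partial_tw^l(u,u')|\le C(1+|\Phi^l(u)|)(1+|\Phi^{l-1}(u')|).$$
Gronwall's inequality bounds the supremum norm. Lemma B.1(c) then bounds the $C^1$ and $C^2$ norms, so $T_*=\infty$.

Let $S\vartheta$ and $\tilde S\vartheta$ be the networks obtained by evaluating $\vartheta$ at the codes of the two runs. We regard $Z$ as a network with zero private parameters.

**Lemma B.2.** *Fix an observable $R$ and a curve of profiles of finite length in the supremum norm. W.h.p., every $\vartheta$ on the curve satisfies*
$$|R(S\vartheta+Z)-R(\vartheta)|+\|\nabla R(S\vartheta+Z)-S\nabla R(\vartheta)\|_\infty\le C\varepsilon .$$
*The same holds with $Z$ replaced by $0$.*

*Proof.* Fix $\vartheta$ and $(x,y)$, and let $h,z,q,\gamma$ be computed from the profile. Given $u^l_i$, the quantity
$$\operatorname{av}_j\big(w^l(u^l_i,u^{l-1}_j)+Z^l_{ij}\big)h^{l-1}(u^{l-1}_j)$$
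is an average of independent bounded variables with mean $z^l(u^l_i)$. The backward averages and the output have the same form.

Apply Hoeffding's inequality, with a union bound over neurons and over $1/n$-nets of $\operatorname{supp}P$ and of the curve. These nets have polynomial size, and the averages are Lipschitz in $(x,y)$ and $\vartheta$. So w.h.p. all the averages are within $C\varepsilon$ of their means. Induction through (1) and then (4) finishes the proof. ∎

Given $\pi$, write $\hat u^l_i=\tilde u^l_{\pi_l(i)}$ for the matched code, and set
$$\xi^l_i=\hat u^l_i-u^l_i,\qquad\zeta=\xi/\delta,\qquad\|\zeta^l\|^2=\operatorname{av}_i|\zeta^l_i|^2,\qquad\|\zeta\|^2=\sum_l\|\zeta^l\|^2 .$$
For a profile $\vartheta$, put $\Delta_\pi\vartheta=\pi\tilde S\vartheta-S\vartheta$.

**Lemma B.3.** *Fix $t<T_*$.*

*(a) W.h.p., $\|\theta_t-S\vartheta_t-Z\|_\infty\le C\varepsilon$.*

*(b) The profile $\vartheta_t$ is regular.*

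*(c) W.h.p., $\|\xi\|\le C(\|\Delta_\pi\vartheta_t\|+\varepsilon)$ for all $\pi$.*

*Proof.* (a) By Lemma B.2, $\bar\theta_\tau=S\vartheta_\tau+Z$ solves the gradient flow equation on $[0,t]$ with an error $O(\varepsilon)$ in the supremum norm. Also $\bar\theta_0=\theta_0$. For gradient flow, apply Lemma B.1(a) and Gronwall's inequality up to the first time $\|\theta_\tau-\bar\theta_\tau\|_\infty$ reaches $1$. The resulting bound $C\varepsilon$ shows that this time exceeds $t$.

For SGD, let $G_j$ be the single-sample gradient at step $j$. Given the initialization, each coordinate of
$$\eta\sum_{j<k}\big(G_j(\bar\theta_{j\eta})-\nabla\mathcal L(\bar\theta_{j\eta})\big)$$
is a sum of at most $t/\eta$ independent centered terms of size $O(\eta)$. By the maximal Hoeffding inequality, w.h.p. all $O(n^2)$ coordinates are $O(\sqrt{\eta\log n})=O(\varepsilon)$ for all $k\le t/\eta$. The supremum errors $e_k$ thus satisfy $e_k\le C\eta\sum_{j<k}e_j+C\varepsilon$ while they are at most $1$. The discrete Gronwall inequality concludes.

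(b) By Lemma B.1(b) and Gronwall's inequality,
$$|\Phi^l_t(u)-\Phi^l_t(u')|\ge e^{-Ct}|\Phi^l_0(u)-\Phi^l_0(u')|\ge ce^{-Ct}|u-u'| .$$

(c) Lemma B.2 with $Z=0$ and Lemma B.1(a) give $\|\partial_\tau\Delta_\pi\vartheta_\tau\|\le C\|\Delta_\pi\vartheta_\tau\|+C\varepsilon$ for all $\pi$. Apply Gronwall's inequality backward from $t$, and use $\|\Delta_\pi\vartheta_0\|\ge c\|\xi\|$. ∎

**Lemma B.4.** *Let $\vartheta=\vartheta_t$ and $\psi=\nabla R(\vartheta)$. W.h.p., uniformly in $\pi$,*
$$\operatorname{dist}(\pi)=\|Z\|^2+\|\tilde Z\|^2+\|\Delta_\pi\vartheta\|^2+O(\varepsilon), \tag{5}$$
$$\big\langle\pi\tilde\theta_t-\theta_t,\ \nabla R(\pi\tilde\theta_t)-\nabla R(\theta_t)\big\rangle=\langle\Delta_\pi\vartheta,\Delta_\pi\psi\rangle+O(\varepsilon). \tag{6}$$

*Proof.* By the preceding lemmas, up to $O(\varepsilon)$ in every coordinate, the parameter difference is $\Delta_\pi\vartheta+\pi\tilde Z-Z$ and the gradient difference is $\Delta_\pi\psi$. It remains to bound $\langle Z,\pi\tilde Z\rangle$, and the inner products of $Z$ or $\pi\tilde Z$ with $\Delta_\pi\vartheta$ or $\Delta_\pi\psi$.

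Fix $\pi$ and condition on everything except one noise array. Each such inner product is a sum of at most $Ln^2$ independent centered terms of size $O(n^{-2})$. Its absolute value exceeds $K\varepsilon$ with probability at most $2e^{-cK^2n\log n}$. Take $K$ large and sum over the at most $e^{Ln\log n}$ tuples $\pi$. ∎

## C The Multilayer Matching Problem

The first lemma says that subtracting a drift and truncating long pairs cannot lower the matching cost.

**Lemma C.1.** *Let $X_i,Y_i$ be independent with compactly supported density $\rho$ on $\mathbb R^D$. Fix a bounded open set $U$, a positive definite matrix $G$, and $\kappa>0$. There is $\lambda<\infty$ such that, for every $K$, w.h.p.*
$$\operatorname{av}_i\mathbf 1_{\{X_i\in U\}}\min\{|\zeta_i-b|_G^2,\lambda\}\ge\beta(\det G)^{1/D}\int_U\rho^{1-2/D}-\kappa .$$
*This holds simultaneously for all $|b|\le K$ and all permutations for which $\zeta_i=(Y_{\pi(i)}-X_i)/\delta$ satisfies $\|\zeta\|\le K$.*

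*Proof.* Applying $G^{1/2}$ to the points reduces to $G=I$. By Theorem A.1(ii) and Fatou's lemma, there are a compact $U'\subset U$ and $r>0$ with
$$\int_{U'}r^{2-D}\,\mathfrak m(r^D\rho(u))\,du>\beta\int_U\rho^{1-2/D}-\kappa/2 .$$
Set $\lambda=Dr^2$ and fix $b$. Tile $\mathbb R^D$ by cubes of side $r\delta$. Summing over the tiles $Q$ that meet $U'$, define
$$T=\frac1{n\delta^2}\sum_QM^\partial_Q\big(X\cap Q,\ (Y-\delta b)\cap Q\big).$$

Let $u$ be a Lebesgue point of $\rho$, and rescale the tile containing $u$ to the unit cube. The two point sets in it converge in total variation to independent Poisson processes of intensity $r^D\rho(u)$. Each tile has volume $r^D/n$, so Fatou's lemma gives
$$\liminf\mathbb ET\ge\int_{U'}r^{2-D}\,\mathfrak m(r^D\rho(u))\,du .$$
Adding or deleting a point changes $M^\partial_Q$ by at most $(r\delta)^2/4$, because that point or its partner may be left unmatched. The Efron–Stein inequality gives $\operatorname{Var}T=O(1/n)$. Hence $T\ge\beta\int_U\rho^{1-2/D}-\kappa/2$ w.h.p.

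Given $\pi$, keep the pairs $(X_i,Y_{\pi(i)}-\delta b)$ that lie in a common tile, and leave the other points unmatched. For a split pair, the two distances to the tile boundaries sum to at most the length of the pair. So every pair is charged at most $\delta^2\min\{|\zeta_i-b|^2,\lambda\}$.

For large $n$, a charged pair with $X_i\notin U$ has length at least a positive constant. Since $\|\zeta\|\le K$, such pairs form a fraction $O(\delta^2)$ of all pairs. Thus the left side of the lemma is at least $T-O(\delta^2)$.

That left side is $2\sqrt\lambda$-Lipschitz in $b$, so a finite net of values of $b$ completes the proof. ∎

Now fix a regular profile $\vartheta$. We omit layer superscripts when they are clear. Define the cost of a layer and the interaction between adjacent layers by
$$E_l=\delta^{-2}\operatorname{av}_i|\Phi^l(\hat u_i)-\Phi^l(u_i)|^2,\qquad\Gamma_l=2\operatorname{av}_{ij}\big(\partial_1w^l(u_i,u_j)\cdot\zeta^l_i\big)\big(\partial_2w^l(u_i,u_j)\cdot\zeta^{l-1}_j\big).$$
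Call a pair *long* if $|\xi_i|>\sqrt\delta$, and let $\Lambda_l=\operatorname{av}_i|\zeta^l_i|^2\mathbf 1_{\{i\text{ long}\}}$.

For $s\in(0,1)$, partition each $Q_l$ into finitely many cubes of side at most $s$, called cells. Let $\bar u_i$ be the center of the cell containing $u_i$, and let $G_i=g_l(\bar u_i)$. The *drift* $b_i$ is the mean of $\zeta_j$ over the $j$ for which $u_j$ lies in that cell. Put $J_l=\operatorname{av}_i|b^l_i|^2_{G_i}$. Then $\|b^l\|\le\|\zeta^l\|$, and regularity gives $J_l\ge c\|b^l\|^2$.

**Lemma C.2.** *For each $K$ there are $C,c>0$, independent of $s$, such that for every fixed $s$ the following hold w.h.p. for all $\pi$ with $\|\zeta\|\le K$:*
$$\Big|\delta^{-2}\|\Delta_\pi\vartheta\|^2-\sum_lE_l-\sum_{l\ge2}\Gamma_l\Big|\le Cs, \tag{7}$$
$$E_l\ge\beta\mathcal N_l+J_l+c\Lambda_l-Cs, \tag{8}$$
$$|\Gamma_l|\le C\|b^l\|\,\|b^{l-1}\|+Cs,\qquad\sum_lJ_l+\sum_{l\ge2}\Gamma_l\ge-Cs. \tag{9}$$
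*Inequality (8) needs only $\|\zeta^l\|\le K$. Consequently, uniformly over $\|\zeta\|\le K$,*
$$\delta^{-2}\|\Delta_\pi\vartheta\|^2\ge\beta\mathcal N(\vartheta)+c\sum_l\Lambda_l-o_P(1). \tag{10}$$

*Proof of (7).* Put $A_{ij}=w(\hat u_i,u_j)-w(u_i,u_j)$ and $A^*_{ij}=w(u_i,\hat u_j)-w(u_i,u_j)$. Then
$$w(\hat u_i,\hat u_j)-w(u_i,u_j)=A_{ij}+A^*_{ij}+O(|\xi_i||\xi_j|),$$
and the remainder has root mean square $O(\delta^2)$.

The law of large numbers holds uniformly over the bounded equicontinuous family $\partial_1w(p,\cdot)\partial_1w(p',\cdot)^\top$, $p,p'\in Q_l$. Therefore
$$\operatorname{av}_jA_{ij}^2=|w(\hat u_i,\cdot)-w(u_i,\cdot)|^2_{L^2}+o_P(1)|\xi_i|^2$$
uniformly, and likewise for $A^*$. Together with the private parameters, these terms give $\delta^2\sum_lE_l+o_P(\delta^2)$.

Finally, $A_{ij}=\partial_1w\cdot\xi_i+O(|\xi_i|^2)$, and likewise for $A^*$. So $2\operatorname{av}_{ij}A_{ij}A^*_{ij}=\delta^2\Gamma_l+O(\delta^3)$.

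*Proof of (8).* Let $\zeta^\circ_i$ be $0$ for long pairs and $\zeta_i$ otherwise. Taylor's formula on short pairs and regularity on long pairs give
$$E_l\ge\operatorname{av}_i|\zeta^\circ_i|^2_{G_i}+c\Lambda_l-C(s+\sqrt\delta).$$
Long pairs form a fraction at most $K^2\delta$ of all pairs, and $\operatorname{av}_i|\zeta_i-\zeta_i^\circ|\le K^2\sqrt\delta$. W.h.p. each cell of positive mass contains at least half its expected number of codes, so $\max_i|b_i|$ is bounded for fixed $s$. Since $\zeta_i-b_i$ sums to zero in each cell, for any fixed $\lambda$,
$$\operatorname{av}_i|\zeta^\circ_i|^2_{G_i}=J_l+\operatorname{av}_i|\zeta^\circ_i-b_i|^2_{G_i}+o(1)\ge J_l+\operatorname{av}_i\min\{|\zeta_i-b_i|^2_{G_i},\lambda\}-o(1).$$

This proves (8) if $D_l<D$. If $D_l=D$, apply Lemma C.1 to the interior of each cell, with $\kappa$ equal to $s$ divided by the number of cells, and take the largest $\lambda$. The function $(\det g_l)^{1/D}$ is Lipschitz, so the resulting bounds sum to at least $\beta\mathcal N_l-Cs$.

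*Proof of (9).* Evaluating the derivatives in $\Gamma_l$ at cell centers changes it by $O(s)$. After this change, $\zeta$ can be replaced by $b$ without altering the value. This proves the first bound.

By the definition of $g_l$ and the law of large numbers, $\sum J_l+\sum\Gamma_l$ differs by $O(s)+o_P(1)$ from
$$\sum_l\operatorname{av}_i|\partial v^l(\bar u_i)\,b^l_i|^2+\sum_{l\ge2}\operatorname{av}_{ij}\big(\partial_1w^l(\bar u_i,\bar u_j)\cdot b^l_i+\partial_2w^l(\bar u_i,\bar u_j)\cdot b^{l-1}_j\big)^2\ge0 .$$

Combining (7)–(9) gives (10) with error $Cs$, and $s$ is arbitrary. ∎

Call a random $\pi_l$ *tuned* if $E_l\le\beta\mathcal N_l+o_P(1)$. Call it *drift-free* if there is $C$ such that, for every fixed $s$, w.h.p. $\|\zeta^l\|\le C$ and $\|b^l\|^2\le Cs$. The second notion does not depend on the profile.

**Lemma C.3.** *(a) A minimizer of $E_l$ is tuned.*

*(b) A tuned permutation is drift-free.*

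*(c) If $\|\zeta\|\le K$ w.h.p. and all layers but at most one are drift-free, then $\delta^{-2}\|\Delta_\pi\vartheta\|^2=\sum_lE_l+o_P(1)$.*

*Proof.* (a) If $D_l<D$, use the Fournier–Guillin bound and the fact that $\Phi^l$ is Lipschitz.

Let $D_l=D$. In each cell $U$, discard the surplus codes of the larger sample, choosing them by index. Match the rest optimally for $|\cdot|^2_G$, where $G$ is the value of $g_l$ at the center. Within $U$ we have $|\Phi^l(u)-\Phi^l(u')|^2\le(1+Cs)|u-u'|_G^2$. Apply Theorem A.1(i) to the law of $G^{1/2}u$ conditioned on $u\in U$. The cell contributes at most
$$(1+Cs)\,\beta(\det G)^{1/D}\int_U\rho_l^{1-2/D}+o_P(1)$$
to $E_l$. The $O_P(\sqrt n)$ discarded codes can be matched arbitrarily, at cost $O_P(n^{-1/2}\delta^{-2})=o_P(1)$. Sum over cells and let $s\to0$.

(b) Regularity gives $\|\zeta^l\|^2\le CE_l$. Then (8) gives $c\|b^l\|^2\le Cs+o_P(1)$.

(c) Each $\Gamma_l$ involves at least one drift-free layer. By (9), $|\Gamma_l|\le C\sqrt s$ w.h.p. for every $s$. Now use (7). ∎

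## D Missing Proofs

In D.1, D.2 and D.5 we write $\vartheta=\vartheta_t$.

### D.1 Proof of Theorem 3.1

Choose each $\pi_l$ to minimize $E_l$. By Lemma C.3, this tuple has $\delta^{-2}\|\Delta_\pi\vartheta\|^2\le\beta\mathcal N+o_P(1)$. By (5), the same bound holds for every asymptotically optimal $\pi$.

For such $\pi$, Lemma B.3(c) gives $\|\zeta\|\le K$ w.h.p., for a constant $K$. Hence (10) applies and yields
$$\delta^{-2}\|\Delta_\pi\vartheta\|^2=\beta\mathcal N(\vartheta)+o_P(1),\qquad\Lambda_l=o_P(1). \tag{11}$$
Together with (5), this proves the theorem. ∎

Splitting pairs into short and long, we also obtain
$$\operatorname{av}_i|\xi^l_i|^3\le K^2\delta^{5/2}+C\delta^2\Lambda_l=o_P(\delta^2). \tag{12}$$

### D.2 Proofs of Theorem 3.2 and Corollary 3.3

Primes denote derivatives in $\alpha$, and $R(\alpha)$ stands for $R(\theta(\alpha))$.

*Step 1: the average curvature.* Let $\psi=\nabla R(\vartheta)$. Since $\psi$ is Lipschitz, $\|\Delta_\pi\psi\|\le C\delta$ w.h.p., and $\vartheta+a\psi$ is regular for small $|a|$. Apply (10) to $\vartheta+a\psi$ with the same $\pi$, and subtract (11):
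$$2a\,\delta^{-2}\langle\Delta_\pi\vartheta,\Delta_\pi\psi\rangle\ge\beta\big(\mathcal N(\vartheta+a\psi)-\mathcal N(\vartheta)\big)-Ca^2-o_P(1).$$
Letting $a\to0$ from both sides shows that $\delta^{-2}\langle\Delta_\pi\vartheta,\Delta_\pi\psi\rangle\to\frac\beta2d\mathcal N_\vartheta[\psi]$ in probability. The left side of (6) is $R'(1)-R'(0)$, so
$$\delta^{-2}\int_0^1R''(\alpha)\,d\alpha\to\frac\beta2\,d\mathcal N_\vartheta[\psi]. \tag{13}$$

*Step 2: the curvature is nearly constant.* We show that $\sup_\alpha|R'''|=o_P(\delta^2)$. The bounds in this step hold in probability, uniformly in $\alpha$ and $(x,y)$.

Write $\|a\|_p^p=\operatorname{av}_i|a_i|^p$ and $(Wa)_i=\operatorname{av}_jW_{ij}a_j$. Call a vector *small* if
$$\|a\|_\infty=O(1),\qquad\|a\|_2=O(\delta),\qquad\|a\|_3^3=o(\delta^2).$$
Sums of small vectors are small. By (12) and Lemma B.3(a), $\xi$ and $v'$ are small.

The matrix $W'$ is the sum of the corresponding block of $\Delta_\pi\vartheta$, the noise $\pi\tilde Z-Z$, and a matrix with entries $O(\varepsilon)$. In our normalization the noise has operator norm $O(n^{-1/2})$, whatever $\pi$ is. Hence $\|W'a\|_2\le C\delta\|a\|_2$. Since $W$ has bounded entries, also $\|Wa\|_\infty\le C\|a\|_1$.

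We prove by induction on the layer that
$$h'\text{ is small},\qquad\|h''\|_1=O(\delta^2),\qquad\|h''\|_2=o(\delta),\qquad\|h'''\|_1=o(\delta^2). \tag{14}$$
In the first layer $z=0$. In a later layer $z=Wh$, where $h$ satisfies (14), and we have:

- $z'=W'h+Wh'$ is small. Apart from the noise term, its entries are $O(|\xi_i|+\delta)$. The noise term is bounded and has 2-norm $O(n^{-1/2})$.
- $z''=2W'h'+Wh''$ satisfies $\|z''\|_2=O(\delta^2)$.
- $z'''=3W'h''+Wh'''$ satisfies $\|z'''\|_1=o(\delta^2)$.

Put $e=|v'|+|z'|$, which is small. By the chain rule, the activations of the current layer satisfy
$$|h'|\le Ce,\qquad|h''|\le C(e^2+|z''|),\qquad|h'''|\le C(e^3+e|z''|+|z'''|).$$
Since $\|e^2\|_2^2\le C\|e\|_3^3=o(\delta^2)$, this gives (14).

Thus $f'=O(\delta)$, $f''=O(\delta^2)$ and $f'''=o(\delta^2)$, so $R'''=o(\delta^2)$. With (13), this proves the first claim of Theorem 3.2. Integrating twice gives (3).

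*The corollary.* Take $R=\mathcal L$, so that $d\mathcal N_\vartheta[\psi]=-\dot{\mathcal N}(t)$. Maximizing (3) over $\alpha$ gives the limit. If $\dot{\mathcal N}(t)<0$, then w.h.p. $\mathcal L''\ge c\delta^2$ on the whole segment, so $B=0$. By Lemmas B.1–B.3, the two endpoint losses differ by $O(\varepsilon)=o(\delta^2)$. Hence the loss at the midpoint is below both. ∎

### D.3 Proof of Theorem 3.4

We first extend Lemma B.3 to $t=\infty$. Let $r=(F_k(\vartheta_t)-y_k)_k$, and let $\Theta$ be the tangent kernel of $\vartheta_t$. Then
$$\dot\vartheta=-\frac1m\sum_kr_k\nabla F_k(\vartheta),\qquad\dot r=-\frac1m\Theta r .$$
The kernel converges to a positive definite matrix, so $r$ decays exponentially.

Apply Lemma B.1(c) to the $F_k$, and use Gronwall's inequality with $\int_0^\infty|r|<\infty$. The curve $\vartheta_t$ is bounded in $C^1$ and then in $C^2$, and so it has finite length in $C^2$. In particular, $\vartheta_\infty$ is a profile, and Lemma B.2 applies to each $F_k$ along the whole curve.

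In the proofs of Lemma B.3(b) and (c), the constant in each differential inequality now becomes $C|r|$. This is integrable, so both statements hold at $t=\infty$.

For (a), let $e=\|\theta_t-S\vartheta_t-Z\|_\infty$. Let $\hat r$ and $\hat\Theta$ be the residual and tangent kernel of $\theta_t$. While $e\le1$,
$$\|\nabla F_k(\theta_t)-S\nabla F_k(\vartheta_t)\|_\infty\le C(e+\varepsilon).$$
By (4), $\langle S\nabla F_j,S\nabla F_k\rangle$ is a sum of products of averages of bounded i.i.d. variables. The Hoeffding argument of Lemma B.2 therefore gives $|\hat\Theta-\Theta|\le C(e+\varepsilon)$ at all such times, w.h.p.

Choose $t_0,e_0,\kappa>0$ so that $\hat\Theta/m\succeq\kappa I$ whenever $t\ge t_0$, $e\le e_0$ and $n$ is large. In that region, for almost every $t$,
$$\dot e\le C|\hat r-r|+C|r|(e+\varepsilon),\qquad\tfrac d{dt}|\hat r-r|\le-\kappa|\hat r-r|+C|r|(e+\varepsilon).$$
So $V=e+\varepsilon+(C/\kappa)|\hat r-r|$ satisfies $\dot V\le C'|r|V$. The finite-time lemmas give $V(t_0)=O(\varepsilon)$. Hence $V=O(\varepsilon)$ at all later times, and the region is never left.

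Since $\dot{\hat r}=-\hat\Theta\hat r/m$, the residual $\hat r$ decays exponentially. Thus $\theta_t$ converges to a global minimum, and (a) holds at $t=\infty$.

Lemma B.4 and Appendices D.1 and D.2 use the dynamics only through Lemma B.3, so Theorems 3.1 and 3.2 hold at $t=\infty$. Both endpoints fit the labels, and (3) with $R=F_k$ gives
$$F_k(\theta(\alpha))-y_k=-\tfrac\beta4\,\alpha(1-\alpha)\,\delta^2\big(d\mathcal N_{\vartheta_\infty}[\nabla F_k]+o_P(1)\big).$$
Squaring, averaging over $k$ and maximizing over $\alpha$ gives the constant $\frac12(\beta/16)^2=\beta^2/512$. ∎

### D.4 Proof of Proposition 4.1

Let $\Sigma=\int vv^\top\rho\,du$ and $\chi=\operatorname{tr}\Sigma-k$. The fourth moments of the sphere give $\mathcal L=\frac14\|\Sigma-\Pi\|_F^2+\frac18\chi^2$, and so
$$\dot v=-\big(\Sigma-\Pi+\tfrac\chi2I\big)v .$$
The loss decreases, so $\Sigma$ stays bounded and the flow is global.

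Each $v_t$ is a linear function of $u$, and $\Sigma=\lambda_+\Pi+\lambda_-(I-\Pi)$, where $\lambda_\pm(0)=\lambda_0$ and
$$\dot\lambda_+=\lambda_+(2-2\lambda_+-\chi),\qquad\dot\lambda_-=-\lambda_-(2\lambda_-+\chi).$$
By (2), $\mathcal N$ is proportional to $(\det\Sigma)^{1/d}$. Hence $\dot{\mathcal N}=-\frac{d+2}{d}\chi\mathcal N$. Since $\chi(0)<0$, it remains to show that $\chi$ has exactly one zero and changes sign there.

We have $\frac d{dt}\log(\lambda_+/\lambda_-)=2(1-\lambda_++\lambda_-)$, which is positive when $\lambda_+=\lambda_-$. So $\lambda_+>\lambda_-$ for $t>0$. At a zero of $\chi$ we have $k(1-\lambda_+)=(d-k)\lambda_-$, and therefore
$$\dot\chi=2(d-k)\lambda_-(\lambda_+-\lambda_-)>0 .$$
Thus there is at most one zero, and it is an upward crossing.

Suppose $\chi<0$ for all time. Then $\lambda_+<1$ and $\det\Sigma$ increases, so $\lambda_-\ge c>0$. It follows that $\frac d{dt}\log(\lambda_+/\lambda_-)\ge2c$ forever. This contradicts $\lambda_+/\lambda_-\le1/c$. ∎

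### D.5 Proof of Theorem 5.1

The warm start minimizes each $E_l$ for the regular profile $(v_0,0)$. By Lemma C.3(a) and (b), every layer starts drift-free. From now on $E_l$ refers to the trained profile $\vartheta$.

Suppose all layers are drift-free and layer $l$ is updated. Before the update, $\|\Delta_\pi\vartheta\|=O(\delta)$ w.h.p. The update does not increase $\operatorname{dist}$, so by (5) the same holds afterwards. Lemma B.3(c) then gives $\|\zeta\|\le K$ w.h.p.

Compare the updated $\pi_l$ with a minimizer of $E_l$, keeping the other layers fixed. Lemma C.3(c) applies to both tuples. With (5), it shows that the updated permutation has $E_l\le\min E_l+o_P(1)$. It is therefore tuned, and hence drift-free.

The cost $E_l$ depends only on $\pi_l$, so after one sweep every layer is tuned. Lemma C.3(c) gives $\delta^{-2}\|\Delta_\pi\vartheta\|^2\le\beta\mathcal N+o_P(1)$. By (5) and Theorem 3.1, the output is asymptotically optimal. ∎
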